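# Lower bounds for exact preconditioners and direct solvers for attractive coupled nonlinear Schrödinger equations with fractional Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the linearly implicit conservative difference scheme for the one-dimensional attractive coupled nonlinear Schrödinger equations with fractional Laplacian requires a linear solve with a matrix $A=D-T+\imath I$ of order $M$. The Toeplitz matrix $T$ is fixed by the discretization and the fractional order $\alpha\in(1,2)$. Only the diagonal matrix $D$ varies. Cheng and Yang precondition $A$ by the product of a circulant and a diagonal matrix. We prove two lower bounds on making such a method exact.

First, let $\alpha$ be rational or transcendental. For almost every $D$, a factorization of $A^{-1}$ into $\ell$ matrices from prescribed linear spaces needs $M^{1+1/\ell-o(1)}$ parameters. For these orders there is therefore no inversion formula of Gohberg–Semencul type. Second, for every $\alpha\in(1,2)$, solving the system exactly by arithmetic operations and comparisons, for all $D$ in an open set, takes $\Omega(M^{\omega_0/2})$ steps. Here $\omega_0$ is the exponent of matrix multiplication, so a nearly linear exact solver would imply $\omega_0=2$. Both bounds persist for sufficiently small tolerances, which depend on $M$ and are not explicit. The proofs reduce $T$ modulo suitable primes.

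## 1 Introduction

Fractional quantum mechanics replaces the Laplacian in the Schrödinger equation by a nonlocal operator [17]. We consider the one-dimensional coupled system

$$
\begin{cases}
\imath u_t-\gamma(-\Delta)^{\alpha/2}u+\rho(|u|^2+\beta|v|^2)u=0,\\
\imath v_t-\gamma(-\Delta)^{\alpha/2}v+\rho(|v|^2+\beta|u|^2)v=0,
\end{cases}
\tag{1.1}
$$

with $\imath=\sqrt{-1}$, $1<\alpha<2$, $\gamma>0$, $\beta\ge0$ and attractive interaction $\rho>0$. The linearly implicit conservative difference (LICD) scheme of Wang, Xiao and Yang [24] leads to linear systems with the matrix $A=D-T+\imath I$. The dense Toeplitz matrix $T$ is the same at all time levels, whereas the diagonal matrix $D$ changes.

Two classes of fast methods are relevant. The first consists of preconditioned iterations. Preconditioners for positive definite Toeplitz-plus-diagonal matrices were developed by Chan and Ng [10], Ng and Pan [20], and Bai, Lu and Pan [4]. For (1.1), Cheng and Yang [12] introduced the normal and anti-symmetric splitting (NASS) preconditioner and its circulant version (CNAS). The latter is applied in $O(M\log M)$ operations. Chen, Yang and Zhang [11] subsequently developed a sine-transform preconditioner.

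The second class consists of structured direct methods. A pure Toeplitz system can be solved exactly in $O(M\log^2M)$ operations [8]. The Gohberg–Semencul formula [13] writes the inverse of a positive definite Toeplitz matrix as a sum of two products of Toeplitz matrices. Massei, Mazza and Robol [18] show that related fractional discretizations have off-diagonal blocks of numerical rank $O(\log M\log\epsilon^{-1})$, which gives fast approximate factorizations.

The absence of a fast direct method for $A$ is the stated motivation of [12]. We ask whether one can exist. In particular, can a few more circulant and diagonal factors turn the CNAS preconditioner into the exact inverse?

The lower bounds known to us do not answer this. Parameter counts for products of Toeplitz matrices [25], or of circulant and diagonal matrices [14], concern generic matrices with $M^2$ parameters. Our family has only $M$. Hardness reductions for structured systems, such as those of Kyng and Zhang [16], choose the off-diagonal entries. Here all of them are prescribed. The answer also depends on the particular Toeplitz matrix, since short inversion formulas exist for $\alpha=2$ and for some dense Toeplitz matrices (Remark 4.1).

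We prove the following results for the matrix $T$ of the LICD scheme and all sufficiently large $M$.

1. Let $\alpha$ be rational or transcendental. For almost every $D$, writing $A^{-1}$ as a product of $\ell$ matrices from prescribed linear spaces requires total dimension at least
$$M^{1+1/\ell}\exp\big(-C_\alpha(\log M)^{2/3}\big).$$
This is Theorem 4.1. It uses no complexity assumption, and the factors may depend on $D$ in any way.

2. For every $\alpha\in(1,2)$ and every fixed $\mathbf b\ne0$, computing one entry of $A^{-1}\mathbf b$ exactly, for all $D$ in an open set, takes $\Omega(M^{\omega_0/2})$ arithmetic operations and comparisons (Theorem 5.1). It is known that $2\le\omega_0<2.372$ [1], and a recent preprint gives $\omega_0\le9/4$ [21]. An exact solver of cost $M^{1+o(1)}$, for even one such $\alpha$, would prove $\omega_0=2$.

The first result uses the dimension argument of Shoup and Smolensky [23]; see also [15]. The second uses a lower bound of Andrews [2] for multiples of the determinant. The new step is to find, inside the fixed matrix $T$, the structures to which these tools apply. No entry of $T$ is zero, but after normalization many entries vanish modulo a well-chosen prime. One choice of prime exposes a butterfly network on $M^{1-o(1)}$ indices. Another exposes an arbitrary symmetric matrix of order proportional to $\sqrt M$. The consequences we need lift back to the complex numbers.

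Section 2 describes the linear system, and Section 3 contains the two reductions. Section 4 treats preconditioners and Section 5 treats direct methods. Section 6 states what remains open.

## 2 The discretization and the linear system

Restrict (1.1) to a bounded interval with zero exterior values. Take $M$ interior nodes, mesh size $h$ and time step $\tau$, and put $s=\alpha/2$. The fractional centered difference gives

$$
T=\mu\,[c_{i-j}]_{i,j=1}^M,\qquad \mu=\frac{\gamma\tau}{h^\alpha},\qquad
c_k=\frac{(-1)^k\,\Gamma(2s+1)}{\Gamma(s-k+1)\,\Gamma(s+k+1)}.
$$

Denote three consecutive time levels by the superscripts $-,\circ,+$. The LICD equation for the first component is

$$
\imath(\mathbf u^+-\mathbf u^-)+(D-T)(\mathbf u^++\mathbf u^-)=0,
$$

where $D=\operatorname{diag}(d)$ and $d_j=\rho\tau(|u_j^\circ|^2+\beta|v_j^\circ|^2)$. Hence

$$
\mathbf u^+=-\mathbf u^-+2\imath A^{-1}\mathbf u^-,\qquad A=D-T+\imath I. \tag{2.1}
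$$

The second component has the same form. The matrix $A$ is nonsingular for every real $d$, and every nonnegative $d$ comes from some pair of grid functions. Throughout, "almost every" refers to Lebesgue measure in $d$, and $\mu>0$ is arbitrary.

We normalize the coefficients by setting

$$
a_k=a_k(s)=\frac{c_k}{c_0}=\prod_{j=1}^{|k|}\frac{j-1-s}{j+s},\qquad B=[a_{i-j}]. \tag{2.2}
$$

Each $a_k$ is a rational function of $s$ and is nonzero for $1/2<s<1$. At a positive integer $m$,

$$
a_k(m)=(-1)^k\binom{2m}{m+k}\Big/\binom{2m}{m}, \tag{2.3}
$$

which vanishes for $|k|>m$. Finally,

$$
A=\mu c_0(Z-B),\qquad Z=\operatorname{diag}(z),\qquad z_j=\frac{d_j+\imath}{\mu c_0}. \tag{2.4}
$$

A polynomial that vanishes on a set of real vectors $d$ of positive measure vanishes identically. We may therefore study (2.1) through complex values of $z$.

## 3 The modular reduction of the Toeplitz matrix

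### 3.1 A butterfly network

The first lemma is a version of Lucas' theorem for the coefficients (2.2).

**Lemma 3.1.** *Let $s\in(1/2,1)$ be rational, let $p$ be a prime congruent to $1$ modulo the denominator of $s$, and put $m=(p-1)(1-s)$. Then all $a_k$ are $p$-integral. Moreover, if $k=\sum_{j=1}^Jk_jp^j$ with integers $|k_j|\le(p-1)/2$, then*

$$
a_k\not\equiv0\pmod p\quad\Longleftrightarrow\quad |k_j|\le m\ \text{ for all }j.
$$

*Proof.* The prime $p$ is odd, and $m$ is a positive integer with $m+1\le(p-1)/2$. The integers $\sigma_N=1+m(1+p+\dots+p^N)$ converge $p$-adically to $1+m/(1-p)=s$.

Put $\psi(\zeta)=2-\zeta-\zeta^{-1}$. The coefficient of $\zeta^k$ in $\psi^\sigma$ is $(-1)^k\binom{2\sigma}{\sigma+k}$. For $\sigma\le(p-1)/2$, it is nonzero modulo $p$ exactly when $|k|\le\sigma$. Furthermore,

$$
\psi(\zeta)^{\sigma_N}\equiv\psi(\zeta)^{m+1}\prod_{j=1}^N\psi(\zeta^{p^j})^m\pmod p.
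$$

Expansions in base $p$ with digits of modulus at most $(p-1)/2$ are unique. Each coefficient on the right is therefore a single product of coefficients of the factors. In particular, the constant coefficient is a unit.

By (2.3), both assertions hold for $a_k(\sigma_N)$ when $N$ is large. They pass to the $p$-adic limit, because $a_k$ has no pole at $s$. $\square$

**Theorem 3.1.** *Let $\alpha\in(1,2)$ be rational or transcendental. There is a constant $C$, depending only on $\alpha$, such that for every sufficiently large $M$ some integer*

$$t\ge M\exp\big(-C(\log M)^{2/3}\big)$$

*has the following property. Among the products of $t$ entries of $(Z-B)^{-1}$, regarded as rational functions of $z$, at least $(t+1)^t$ are linearly independent over $\mathbb C$.*

*Proof.* Suppose first that $s$ is rational.

*Step 1: the parameters.* Put $r=\lceil(\log M)^{1/3}\rceil$ and $P=M^{1/(r^2+r)}$. Then $\log P\le r$ and $P\to\infty$. For large $M$, the prime number theorem for arithmetic progressions gives a prime $p\in[P/2,P]$ as in Lemma 3.1. Let $m$ be as in that lemma, and put

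$$
\delta=\min\{1-s,\ s-\tfrac12\},\qquad
w=\delta(p-1)=\min\{m,\ \tfrac{p-1}2-m\}.
$$

Let $\Omega$ be a largest subset of $\{0,\dots,w\}^r$ on which the sum of the coordinates is constant. Its cardinality $q$ satisfies $q\ge2$ and

$$q\ge\frac{(w+1)^r}{rw+1}\ge\frac{(\delta p)^{r-1}}r.$$

Set $t=\lceil q^{r-1}/(2r)\rceil$. Since $(r-1)^2\log P=\log M-(3r-1)\log P$, we have $\log t\ge\log M-O_\alpha(r^2)$, as required.

*Step 2: the network.* Its vertices are the pairs $(\lambda,y)$, where $\lambda\in\{0,\dots,r\}$ is the layer and $y=(y_1,\dots,y_r)\in\Omega^r$. We give each vertex a string of $r^2+r-1$ digits, consisting of $r$ groups and $r-1$ markers.

- Group $j$, for $1\le j\le r$, is the vector $y_j+\varepsilon_{j\lambda}(m,\dots,m)$. Here $\varepsilon_{j\lambda}\in\{0,1\}$ is the parity of $\lambda$ if $\lambda<j$, and the parity of $\lambda-1$ if $\lambda\ge j$.
- Marker $i$, for $1\le i<r$, equals $0$, $1$ or $m+1$ according as $\lambda<i$, $\lambda=i$ or $\lambda>i$.

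All digits lie in $[0,(p-1)/2]$. Identify the vertex whose digits are $k_1,k_2,\dots$ with the matrix index $1+\sum_jk_jp^j$. These indices are distinct and at most $p^{r^2+r}\le M$.

Call two vertices adjacent if the corresponding entry of $B$ is nonzero modulo $p$. By Lemma 3.1, this means that their digits differ by at most $m$ in every position.

Vertices in layers $\lambda$ and $\lambda'\ge\lambda+2$ are not adjacent, because marker $\lambda+1$ differs by $m+1$.

Now compare $(\lambda-1,y)$ with $(\lambda,y')$. The markers differ by at most $m$, and the digits of group $\lambda$ differ by at most $w\le m$. In a group $j\ne\lambda$ the difference is

$$y_j'-y_j\pm(m,\dots,m).$$

For this vector to lie in $[-m,m]^r$, the coordinates of $y_j'-y_j$ must be all nonpositive or all nonnegative. Their sum is zero, so this forces $y'_j=y_j$. Thus the two vertices are adjacent exactly when $y_j'=y_j$ for all $j\ne\lambda$.

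Consequently, every walk from $(0,y)$ to $(r,y')$ has at least $r$ steps, and exactly one has $r$ steps. We call it the *route* from $y$ to $y'$. Its vertices are

$$(\lambda;\ y_1',\dots,y_\lambda',y_{\lambda+1},\dots,y_r),\qquad 0\le\lambda\le r.$$

*Step 3: counting families of routes.* Define the $j$th *switch* of this route to be

$$(y_1',\dots,y_{j-1}',y_{j+1},\dots,y_r)\in\Omega^{r-1}.$$

Call a set of routes *admissible* if, for each $j$, its members have distinct $j$th switches.

An admissible set is determined by the vertices it visits. Indeed, a visited vertex in layer $j-1$ and one in layer $j$ lie on the same route exactly when they agree after the $j$th component is deleted.

There are $q^{2r}$ routes, and each shares a switch with at most $rq^{r+1}$ of them. After at most $t-1$ routes have been chosen, at least $q^{2r}/2$ remain available. Since $t\le q^{r-1}$, the number of admissible sets of $t$ routes is at least

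$$
\frac{(q^{2r}/2)^t}{t!}\ge\Big(\frac{q^{r+1}}2\Big)^t\ge q^{rt}\ge(t+1)^t.
$$

*Step 4: linear independence.* Put $X=\operatorname{diag}(x)=Z^{-1}$ and expand

$$(Z-B)^{-1}=\sum_{k\ge0}X(BX)^k.$$

Set the variables outside the network to zero and reduce modulo $p$. By Step 2, the entry with indices $(0,y)$ and $(r,y')$ has a single term of lowest degree. That term is a nonzero multiple of the product of the variables along the route.

For an admissible set $\mathcal A$ of $t$ routes, let $G_{\mathcal A}$ be the product of the corresponding entries of $(Z-B)^{-1}$. Let $x^{\mathcal A}$ be the product of the variables along all its routes. By Step 3 these monomials are distinct, and they all have degree $t(r+1)$.

Consider the square matrix whose $(\mathcal A,\mathcal A')$ entry is the coefficient of $x^{\mathcal A'}$ in $G_{\mathcal A}$. Modulo $p$ it is diagonal and nonsingular. Its determinant is therefore a nonzero rational number, so the $G_{\mathcal A}$ are linearly independent over $\mathbb C$.

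If $s$ is transcendental, use the indices constructed for the value $3/4$. By (2.2), the determinant just considered is a rational function of $s$ with rational coefficients. It is nonzero at $3/4$, and hence at every transcendental number. $\square$

### 3.2 A dense Schur complement

The second reduction applies to every $\alpha\in(1,2)$. It uses a large prime, modulo which part of $B$ becomes a band matrix.

**Lemma 3.2.** *Let $s\in(1/2,1)$. For every sufficiently large integer $y$, there are an integer $m\in(y,2y]$, a prime $p\ge3(m-1)$, and a field embedding $\iota:\mathbb Q(s)\to\overline{\mathbb Q}_p$ such that $|\iota(s)-m|_p<1$.*

*Proof.* If $s$ is transcendental, choose any such $m$ and $p$, and send $s$ to a transcendental element of $m+p\mathbb Z_p$.

Otherwise let $F\in\mathbb Z[\zeta]$ be the primitive minimal polynomial of $s$. It suffices to find $m$ and $p$ in the stated ranges with $p\mid F(m)$. To see this, write

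$$F(m+\zeta)=F(m)\prod_i(1-\zeta/\theta_i)$$

over $\overline{\mathbb Q}_p$. If all $|\theta_i|_p\ge1$, then $p$ divides every coefficient, which contradicts primitivity. Hence some $|\theta_i|_p<1$, and we take $\iota(s)=m+\theta_i$.

If $s=s_1/s_2$ in lowest terms, then $s_2\ge3$. The prime number theorem for arithmetic progressions gives a prime $p=s_2m-s_1$ with $m\in(y,2y]$. It satisfies $p>3(m-1)$.

If $g=\deg F\ge2$, we use the argument of Chebyshev and Nagell [19]. Let $\varrho(k)$ be the number of roots of $F$ modulo $k$. It is classical that $\varrho$ is bounded on prime powers, and that

$$\sum_{p\le y}\frac{\varrho(p)\log p}{p}=\log y+O(1).$$

Suppose that no $F(m)$ with $y<m\le2y$ has a prime factor larger than $6y$. Then, with a constant $C_F$ depending on $F$,

$$
gy\log y+O(y)=\sum_{y<m\le2y}\log|F(m)|
\le\sum_{p\le6y}\log p\sum_{\substack{e\ge1\\p^e\le C_Fy^g}}\varrho(p^e)\Big(\frac y{p^e}+1\Big)
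=y\log y+O(y).
$$

This is impossible for large $y$. $\square$

**Lemma 3.3.** *Let $n\ge2$, $L=n^2$ and $m\ge10L$ be integers, and let $p\ge3(m-1)$ be prime. Write $\bar a_k$ for $a_k(m)$ modulo $p$. Let $S=\{n,2n,\dots,n^2\}$, and let $E$ consist of $2L+1$ integers in $[L,m]$. Then the functions*

$$k\mapsto\bar a_{k-i}\,\bar a_{k-j}\qquad(i,j\in S,\ i\le j)$$

*on $E$ are linearly independent over $\overline{\mathbb F}_p$.*

*Proof.* Note that $p>2m+L$. In particular, $\bar a_k\ne0$ exactly when $|k|\le m$. Suppose that

$$\sum_{i\le j}\gamma_{ij}\,\bar a_{k-i}\,\bar a_{k-j}=0 \tag{3.1}$$

for all $k\in E$, with some $\gamma_{ij}\neq0$.

For $L\le k\le m+L$ and $i\in S$, formula (2.3) gives

$$
\bar a_{k-i}=\frac{(-1)^k(m!)^2}{(m+k)!\,(m-k+L)!}\;P_i(k),
$$

where

$$
P_i(k)=(-1)^i\prod_{l=0}^{i-1}(m+k-l)\prod_{l=i+1}^{L}(m-k+l).
$$

The prefactor is a unit independent of $i$, and $P_i$ is a polynomial of degree $L$. Thus $\sum\gamma_{ij}P_iP_j$ has degree at most $2L$ and has $2L+1$ distinct roots. It is zero, so (3.1) holds for all $k\in[L,m+L]$.

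Let $i$ be the largest first index of a nonzero $\gamma_{ij}$. Take $k=m+i-l$ with $0\le l<n$. Then $\bar a_{k-i'}=0$ for all $i'<i$ in $S$, whereas $\bar a_{k-i}\ne0$. Hence (3.1) and (2.3) give

$$
\sum_{j\in S,\ j\ge i}\gamma_{ij}\,\bar a_{m-(j-i)}\,R_l(j-i)=0,\qquad
R_l(y)=\prod_{e=0}^{l-1}\frac{y+e-2m}{y+e+1}. \tag{3.2}
$$

For $l\ge1$ the function $R_l$ has a pole at $-l$, because $2m+l<p$. The preceding functions have no pole there. Therefore $R_0,\dots,R_{n-1}$ are linearly independent. They form a basis of the space of functions

$$\frac{f(y)}{(y+1)\cdots(y+n-1)},\qquad \deg f<n.$$

There are at most $n$ points $j-i$ in (3.2). They are distinct modulo $p$, and none is a pole. Lagrange interpolation now gives $\gamma_{ij}\bar a_{m-(j-i)}=0$ for all $j\ge i$. This contradicts the choice of $i$. $\square$

Let $\mathrm{Sym}_n$ denote the space of symmetric matrices of order $n$. For an index set $S$ with complement $U$, the Schur complement of $Z-B$ is

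$$\Sigma(z)=Z_{SS}-B_{SS}-B_{SU}(Z_{UU}-B_{UU})^{-1}B_{US}.$$

**Theorem 3.2.** *Let $1<\alpha<2$, let $M$ be sufficiently large in terms of $\alpha$, and let $2\le n\le\sqrt{M/40}$. There are a set $S$ of $n$ indices and a point $z^0\in\mathbb C^M$ such that $Z_{UU}-B_{UU}$ is nonsingular at $z^0$, $\Sigma(z^0)=0$, and the differential of $\Sigma$ at $z^0$ maps onto $\mathrm{Sym}_n(\mathbb C)$.*

*Proof.* Apply Lemma 3.2 with $y=\lfloor M/4\rfloor$, and put $L=n^2$. Then $10L\le m\le M/2$. Since $B$ is Toeplitz, indices may be translated freely. With $g=\lceil m/2\rceil$, take

$$
S=\{n,2n,\dots,n^2\},\qquad E=\{g+L+1,\dots,g+3L+1\},\qquad E'=L+n-E.
$$

We have $E\subset[L,m]$, and the distance between $E$ and $E'$ exceeds $m$. The diameter of $S\cup E\cup E'$ is at most

$$m+5L+2<2m-3\le p-m.$$

So this set fits into $\{1,\dots,M\}$, and every denominator in (2.2) needed on it is a $p$-adic unit under $\iota$. The corresponding entries of $B$ reduce to $\bar a_{i-j}$. In particular, $B_{EE'}$ reduces to zero.

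For an index set $V$ disjoint from $S$, and $X=\operatorname{diag}(x_k)_{k\in V}$, define

$$\Psi_V(x)=B_{SV}X(I-B_{VV}X)^{-1}B_{VS}.$$

Call $x$ *regular* if $I-B_{VV}X$ is nonsingular, all coordinates of $x$ are nonzero, and the differential of $\Psi_V$ at $x$ maps onto $\mathrm{Sym}_n$.

*A solution modulo $p$.* Work over $\overline{\mathbb F}_p$. The differential of $\Psi_E$ at zero is

$$\xi\mapsto\Big[\sum_{k\in E}\xi_k\,\bar a_{k-i}\,\bar a_{k-j}\Big]_{i,j\in S},$$

which is surjective by Lemma 3.3. The regular points therefore form a nonempty Zariski open set. On this set $\Psi_E$ is a smooth morphism, so its image is a nonempty Zariski open subset of $\mathrm{Sym}_n$. The reflection $k\mapsto L+n-k$ preserves $S$, so the same is true of $\Psi_{E'}$.

Two nonempty Zariski open subsets of a vector space intersect. Hence there are regular points $\bar x$ and $\bar x'$ with

$$\Psi_E(\bar x)=-B_{SS}-\Psi_{E'}(\bar x').$$

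Since $B_{EE'}=0$, we have $\Psi_{E\cup E'}=\Psi_E+\Psi_{E'}$. Thus $(\bar x,\bar x')$ is a regular solution of

$$B_{SS}+\Psi_{E\cup E'}(x)=0. \tag{3.3}$$

*Lifting to $\mathbb C$.* Choose a finite extension of $\mathbb Q_p$ that contains $\iota(s)$ and whose residue field contains the coordinates of this solution. With $V=E\cup E'$, multiply (3.3) by $\det(I-B_{VV}X)$. The result is a polynomial system with integral coefficients, and its Jacobian has full row rank at the solution in the residue field. Hensel's lemma lifts that solution. The lift is regular, because its coordinates, the determinant and a maximal minor of the Jacobian are units.

The field generated by $\iota(s)$ and the lifted coordinates is finitely generated over $\mathbb Q$. It therefore embeds in $\mathbb C$ with $\iota(s)\mapsto s$. We obtain a regular complex solution of (3.3) for the original matrix $B$.

*The remaining indices.* Extend this solution by zero to the complement $U$ of $S$. Then $B_{SS}+\Psi_U(x)=0$, and the differential in the coordinates $E\cup E'$ is surjective. By the implicit function theorem, there is a nearby regular solution of $B_{SS}+\Psi_U(x)=0$.

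For this solution put $z^0_k=1/x_k$ on $U$ and $z_k^0=0$ on $S$. In these coordinates $\Sigma=Z_{SS}-B_{SS}-\Psi_U$, which proves the theorem. $\square$

**Remark 3.1.** Surjectivity requires $n(n+1)/2\le M$. The range of $n$ in Theorem 3.2 is therefore optimal up to a constant factor.

## 4 Preconditioning

A *format* of length $\ell$ is a set of $M\times M$ matrices

$$\mathcal X=\{X_1X_2\cdots X_\ell:\ X_i\in\mathcal S_i\},$$

where the $\mathcal S_i$ are nonzero complex linear spaces of matrices of compatible, possibly rectangular, shapes. Its *size* is $W=\sum_i\dim\mathcal S_i$. The spaces may depend on $T$ but not on $D$. The factors themselves may be chosen for each $D$ without restriction.

Examples of such spaces are the diagonal, circulant, Toeplitz and Hankel matrices, the polynomials in $T$, the matrices diagonalized by a fixed transform, and the matrices with a fixed sparsity pattern.

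Sums are also covered. A sum of products of length $\ell\ge2$ is the product of a block row, $\ell-2$ block diagonal matrices and a block column. The length stays $\ell$ and the sizes add. For example, the Gohberg–Semencul formula has length $2$ and size $4M$.

In complex notation, the inverse of the CNAS preconditioner of [12] is a scalar multiple of

$$(\omega I-\imath D)^{-1}\big((\omega+1)I+\imath C\big)^{-1},$$

where $C$ is circulant and $\omega>0$ is the iteration parameter. The NASS preconditioner has $T$ in place of $C$. Both inverses lie in formats of length $2$ and size at most $2M$.

**Theorem 4.1.** *Let $\alpha\in(1,2)$ be rational or transcendental. There is a constant $C_\alpha>0$ such that the following holds whenever $M$ is sufficiently large in terms of $\alpha$. If a format $\mathcal X$ of length $\ell\ge1$ has size*

$$W<M^{1+1/\ell}\exp\big(-C_\alpha(\log M)^{2/3}\big), \tag{4.1}$$

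*then, for almost every $d\in\mathbb R^M$,*

$$\inf_{X\in\mathcal X}\|I-XA\|_2>0.$$

*Proof.* We follow the dimension argument of [23]. Suppose that the infimum vanishes on a set of positive measure. On that set, $A^{-1}$ lies in the closure of $\mathcal X$.

Take $t$ from Theorem 3.1, and put $W_i=\dim\mathcal S_i$. Let $f$ be a homogeneous polynomial of degree $t$ in the entries of an $M\times M$ matrix. Then $f(X_1\cdots X_\ell)$ is homogeneous of degree $t$ in the coordinates of each $\mathcal S_i$. The linear map $f\mapsto f(X_1\cdots X_\ell)$ therefore has rank at most $\prod_i\binom{W_i+t-1}t$.

If $f$ is in its kernel, then $f$ vanishes on the closure of $\mathcal X$. Hence $f(A^{-1})=0$ on a set of positive measure. By (2.4), the rational function $f((Z-B)^{-1})$ is then identically zero. Theorem 3.1 now gives

$$(t+1)^t\le\prod_{i=1}^\ell\binom{W_i+t-1}t. \tag{4.2}$$

The $i$th factor counts the monomials of degree $t$ in $W_i$ variables, so it is at most $(t+1)^{W_i}$. Thus (4.2) implies $W\ge t$. Each factor is then at most $\binom{2W}t\le(2\mathrm eW/t)^t$, and (4.2) yields

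$$W\ge\frac{t^{1+1/\ell}}{2\mathrm e}.$$

By the lower bound on $t$, this contradicts (4.1) for a suitable $C_\alpha$. $\square$

A bounded number of Krylov steps does not remove the obstruction.

**Theorem 4.2.** *Let $\alpha\in(1,2)$ be rational or transcendental. There is a constant $c_\alpha>0$ such that the following holds whenever $M$ is sufficiently large in terms of $\alpha$. Let $\mathcal X$ be a format of length $\ell$ and size $W\le M\exp((\log M)^{2/3})$. For almost every $d$ and every nonsingular $X\in\mathcal X$, there is a vector $\mathbf b$ for which GMRES, applied to $XA\mathbf u=X\mathbf b$ from zero, needs more than*

$$c_\alpha(\log M)^{1/3}/\ell$$

*steps to reach the exact solution.*

*Proof.* If GMRES terminates within $k$ steps for every $\mathbf b$, then the minimal polynomial of $XA$ has degree at most $k$. Hence

$$A^{-1}=\sum_{j=0}^{k-1}g_j(XA)^jX$$

for some scalars $g_j$.

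The matrix $A$ lies in the space spanned by $T$ and the diagonal matrices, which has dimension $M+1$. Pad each term to length $k(\ell+1)$ with multiples of the identity. Since $\ell\le W$, the sum lies in a format of that length and of size at most $k^2(W+M+1)$. This format depends only on $\mathcal X$, $T$ and $k$.

Take $c_\alpha=1/(2C_\alpha+6)$, and suppose that $k\ell\le c_\alpha(\log M)^{1/3}$. For large $M$ the new format has size at most $M\exp(2(\log M)^{2/3})$. For its length, the right side of (4.1) is at least $M\exp(3(\log M)^{2/3})$. By Theorem 4.1, it contains $A^{-1}$ only for a null set of $d$. Taking the union over these finitely many $k$ completes the proof. $\square$

**Remark 4.1.**

1. For the orders in Theorem 4.1 and almost every $d$, an exact product formula for $A^{-1}$ needs $\Omega((\log M)^{1/3})$ circulant, Toeplitz or diagonal factors of order $M$. A sum of such products of fixed length $\ell$ needs $M^{1/\ell-o(1)}$ terms. The orders $\alpha=1.1,1.3,\dots,1.9$ tested in [12] are all covered.

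2. A countable union of null sets is null. Theorem 4.1 therefore remains true if the format is selected, depending on $d$, from a countable list. This covers pivoting and adaptively chosen sparsity patterns.

3. The real block matrix $\mathcal R=\bigl[\begin{smallmatrix}I&T-D\\D-T&I\end{smallmatrix}\bigr]$ of [12] satisfies
$$A^{-1}=\begin{bmatrix}\imath I& I\end{bmatrix}\mathcal R^{-1}\begin{bmatrix}-I\\0\end{bmatrix}.$$
The same size bound thus holds for factorizations of $\mathcal R^{-1}$.

4. The theorem depends on the particular matrix $T$. For $\alpha=2$, the inverse of $A$ has entries of the form $f_{\min(i,j)}g_{\max(i,j)}$, and it lies in a format of length $2$ and size $4M$. For a dense example, replace $T$ by the Toeplitz matrix with off-diagonal entries $\sin(\theta(i-j))/(i-j)$. The commutator of $A$ with $\operatorname{diag}(1,\dots,M)$ then has rank at most $2$, and so does that of $A^{-1}$; compare [22]. This again gives a format of length $2$ and size $O(M)$.

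## 5 Direct methods and complexity

We now drop all assumptions on the form of the solver. An *algorithm* is a deterministic computation tree with input $d\in\mathbb R^M$. Each step performs one of $+,-,\times,/$ on inputs, constants or earlier results, or branches on the sign of such a number. Complex numbers are pairs of reals.

The constants are arbitrary real numbers. They may depend on $T$, the right-hand side and the tolerance, so any precomputation involving only these data is free. The *cost* on a set of inputs is the largest number of steps taken on that set.

Let $\underline R(\nu)$ be the border rank over $\mathbb C$ of the trilinear form $\operatorname{tr}(X_1X_2X_3)$ in three $\nu\times\nu$ matrices. It is the least $k$ such that this form is a limit of sums of $k$ products $l_1(X_1)l_2(X_2)l_3(X_3)$ of linear forms. Bini's theorem [6] (see also [9, Chapters 15 and 20]) gives

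$$\underline R(\nu)\ge\nu^{\omega_0}. \tag{5.1}$$

Consider the complex polynomials that can be computed without division using at most $K$ multiplications, with linear combinations free. Their degrees are at most $2^K$. Let $\mathcal C_K$ be their coefficientwise closure. This class is preserved by affine substitutions, scalar multiplication and limits.

The following lemma is the symmetric-matrix version of a result of Andrews [2], which builds on work of Andrews and Forbes [3]. We include a proof of the form needed here.

**Lemma 5.1.** *Let $f\in\mathcal C_K$ be a nonzero polynomial on $\mathrm{Sym}_{3\nu}(\mathbb C)$ that is divisible by the determinant. Then $\underline R(\nu)\le6K$.*

*Proof.* The nonsingular lower triangular matrices $G$ act on polynomials by the substitution $Y\mapsto GYG^{\top}$. Borel's theorem [7] states that a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point. Apply it to the closure of the orbit of $[f]$ in projective space. The Zariski and Euclidean closures of an orbit agree. We therefore obtain a nonzero $g\in\mathcal C_K$, divisible by the determinant, such that

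$$g(GYG^\top)=\chi(G)\,g(Y)$$

for a character $\chi$.

Characters are trivial on unit triangular matrices. Let $\delta_j$ be the pivots of Gaussian elimination on $Y$. Whenever they exist and are nonzero, we have $g(Y)=g(\operatorname{diag}(\delta))$. Taking $G$ diagonal shows that $g(\operatorname{diag}(\delta))$ is a single monomial. It is divisible by $\prod_j\delta_j$. After scaling,

$$g(Y)=\prod_{j=1}^{3\nu}\delta_j^{e_j},\qquad e_j\ge1.$$

Now substitute

$$
Y=I+J,\qquad J=\begin{bmatrix}0&X_1&X_3^\top\\X_1^\top&0&X_2\\X_3&X_2^\top&0\end{bmatrix}.
$$

Let $J_j$ be the leading block of $J$ of order $j-1$, and let $y_j$ be the part of column $j$ above the diagonal. Then

$$\delta_j=1-y_j^\top(I+J_j)^{-1}y_j=1-y_j^\top y_j+y_j^\top J_jy_j-\cdots.$$

The cubic term is zero for $j\le2\nu$. For $j=2\nu+i$ it equals $2(X_3X_1X_2)_{ii}$. There are no linear terms, so the cubic part of $g(I+J)$ is

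$$2\sum_{i=1}^\nu e_{2\nu+i}\,(X_3X_1X_2)_{ii}.$$

After the rows of $X_3$ are rescaled, this is $\operatorname{tr}(X_1X_2X_3)$.

It remains to bound its border rank. Take any polynomial in $X_1,X_2,X_3$ computed with $K$ multiplications. By the Baur–Strassen theorem [5], all its first derivatives can be computed together with $3K$ multiplications. Take the derivatives with respect to the entries of $X_3$, and set $X_3=0$.

By induction over the program, the quadratic part of every result is a linear combination of at most $3K$ fixed products. These are the products of the linear parts of the two operands at each multiplication. The part of each product that is bilinear in $X_1,X_2$ is a sum of two terms $l_1(X_1)l_2(X_2)$. Hence the trilinear part of the original polynomial has rank at most $6K$. Passing to limits proves the lemma. $\square$

**Theorem 5.1.** *Let $1<\alpha<2$, and let $M$ be sufficiently large in terms of $\alpha$. Fix a nonzero $\mathbf b\in\mathbb C^M$, an index $j$, and a nonempty open set $\mathcal O\subset\mathbb R^M$. There is an $\epsilon>0$, depending on these data and on $\mu$, with the following property. Every algorithm that returns $(A^{-1}\mathbf b)_j$ with error at most $\epsilon$ for all $d\in\mathcal O$ has cost at least*

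$$\frac1{18}\Big\lfloor\sqrt{M/360}\Big\rfloor^{\omega_0}-1$$

*on $\mathcal O$. In particular, this bound holds for every exact algorithm.*

*Proof.* We may assume that $\mathcal O$ is bounded. Put $\nu=\lfloor\sqrt{M/360}\rfloor$ and $\phi(d)=(A^{-1}\mathbf b)_j$. Suppose that, for every $k\geq1$, some algorithm has error at most $1/k$ and cost at most $N$. It suffices to prove that $18(N+1)\ge\nu^{\omega_0}$.

*Step 1: a denominator of low complexity.* The $k$th algorithm follows at most $3^N$ paths on $\mathcal O$. One of them is followed on a set $\mathcal O_k$ of measure at least $3^{-N}|\mathcal O|$.

Simulate this path while storing numerators and denominators separately. Each arithmetic step takes at most three multiplications. One further addition combines the real and imaginary parts. Thus the output on $\mathcal O_k$ is $P_k/Q_k$, where $P_k,Q_k\in\mathcal C_K$ and $K=3N+3$.

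Normalize the coefficient vector of $(P_k,Q_k)$ to have norm one, and pass to a convergent subsequence. Its limit $(P,Q)$ is nonzero, and $Q\in\mathcal C_K$. On $\mathcal O_k$ we have

$$|P_k-\phi Q_k|\le|Q_k|/k.$$

Therefore $P=\phi Q$ at every point that belongs to infinitely many $\mathcal O_k$ of the subsequence. These points form a set of measure at least $3^{-N}|\mathcal O|$. Hence $P=\phi Q$ identically, and $Q\ne0$. By (2.4), we may regard $P$, $Q$ and $\phi$ as functions of $z$.

*Step 2: $\Delta(z)=\det(Z-B)$ divides $Q$.* The polynomial $\Delta$ has degree one in each variable. In a nontrivial factorization, the two factors would involve disjoint sets of variables. Choose $z_i$ and $z_k$ from different sets. The coefficient of $\prod_{l\ne i,k}z_l$ in $\Delta$ is

$$(z_i-1)(z_k-1)-a_{i-k}^2.$$

It would have to be a polynomial in $z_i$ times a polynomial in $z_k$. This is impossible, since $a_{i-k}\ne0$. Thus $\Delta$ is irreducible.

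Next choose $k$ with $b_k\ne0$. The Neumann series of $((Z-B)^{-1}\mathbf b)_j$ contains the term $b_j/z_j$ if $k=j$, and the term $a_{j-k}b_k/(z_jz_k)$ otherwise. So $\phi\ne0$. By Cramer's rule, $\phi=\Delta_j/\Delta$ for a nonzero polynomial $\Delta_j$ of degree less than $M$. The identity $P\Delta=Q\Delta_j$ now gives $Q=\Delta H$ for a nonzero polynomial $H$.

*Step 3: localization.* Apply Theorem 3.2 with $n=3\nu$, and let $\Lambda$ be the differential of $\Sigma$ at $z^0$. Since $\Delta=\det(Z_{UU}-B_{UU})\det\Sigma$, we have

$$\Delta(z^0+\eta\xi)=\kappa\,\eta^n\det(\Lambda\xi)+O(\eta^{n+1}),\qquad\kappa\ne0.$$

Let $H_0(\xi)$ be the lowest nonzero homogeneous part of $H(z^0+\xi)$, and let $e$ be its degree. Then

$$\kappa\det(\Lambda\xi)\,H_0(\xi)=\lim_{\eta\to0}\eta^{-n-e}\,Q(z^0+\eta\xi)$$

belongs to $\mathcal C_K$.

Choose $\xi^0$ with $H_0(\xi^0)\ne0$, and a linear right inverse $\Lambda^+$ of $\Lambda$. Substitute

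$$\xi=\xi^0+\Lambda^+(Y-\Lambda\xi^0),\qquad Y\in\mathrm{Sym}_n(\mathbb C).$$

The factor $\det(\Lambda\xi)$ becomes $\det Y$, and the factor $H_0$ is nonzero at $Y=\Lambda\xi^0$. We have obtained a nonzero multiple of $\det Y$ in $\mathcal C_K$. Lemma 5.1 and (5.1) give

$$\nu^{\omega_0}\le\underline R(\nu)\le6K=18(N+1).\qquad\square$$

**Remark 5.1.**

1. The complex point $z^0$ is used only in the proof. The set $\mathcal O$ may be an arbitrarily small real neighborhood of a physical potential, such as the one given by the soliton data in [12]. By (2.1), the theorem applies to one exact LICD step with $\mathbf u^-\ne0$ fixed.

2. For $\alpha=2$ the matrix is tridiagonal, and the exact cost is $O(M)$. If $\omega_0>2$, then no $\alpha\in(1,2)$ admits even $M^{1+o(1)}$.

3. The conjugate gradient method for $A^*A=(D-T)^2+I$ terminates within $M$ steps. This gives an exact algorithm of cost $O(M^2\log M)$. The exponent of exact solution therefore lies in $[\omega_0/2,\,2]$.

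## 6 The concluding remarks

We have proved two limits on improving the NASS and CNAS methods to exact ones. For rational or transcendental $\alpha\in(1,2)$ and almost every $D$, no formula with a bounded number of circulant, Toeplitz and diagonal factors represents $(D-T+\imath I)^{-1}$. For every $\alpha\in(1,2)$, an exact solver using $M^{1+o(1)}$ arithmetic operations and comparisons would imply $\omega_0=2$. Both statements concern the one Toeplitz matrix that the LICD scheme prescribes.

Three limitations remain.

- Theorem 4.1 does not cover irrational algebraic $\alpha$, because our proof needs control of the $p$-adic digits of $\alpha/2$.
- The exponent $1+1/\ell$ is optimal for $\ell=1$, but we do not know this for larger $\ell$. Nor do we know whether $\omega_0/2$ is optimal, and that bound is superlinear only if $\omega_0>2$.
- The tolerances at which the bounds take effect are not explicit. The results are thus compatible with nearly linear iterative and hierarchical solvers at any fixed accuracy.

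A lower bound with explicit dependence on both $M$ and the tolerance would connect the exact and the fixed-accuracy regimes.

## References

1. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, More asymmetry yields faster matrix multiplication, *Proc. SODA*, 2025.
2. R. Andrews, On matrix multiplication and polynomial identity testing, *Proc. FOCS*, 2022; arXiv:2208.01078.
3. R. Andrews and M. A. Forbes, Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals, *Proc. STOC*, 2022.
4. Z.-Z. Bai, K.-Y. Lu and J.-Y. Pan, Diagonal and Toeplitz splitting iteration methods for diagonal-plus-Toeplitz linear systems from spatial fractional diffusion equations, *Numer. Linear Algebra Appl.* 24 (2017).
5. W. Baur and V. Strassen, The complexity of partial derivatives, *Theoret. Comput. Sci.* 22 (1983).
6. D. Bini, Relations between exact and approximate bilinear algorithms. Applications, *Calcolo* 17 (1980).
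7. A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer, 1991.
8. R. P. Brent, F. G. Gustavson and D. Y. Y. Yun, Fast solution of Toeplitz systems of equations and computation of Padé approximants, *J. Algorithms* 1 (1980).
9. P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.
10. R. H. Chan and K.-P. Ng, Fast iterative solvers for Toeplitz-plus-band systems, *SIAM J. Sci. Comput.* 14 (1993).
11. C. Chen, X. Yang and F.-Y. Zhang, Sine-transform-based fast solvers for Riesz fractional nonlinear Schrödinger equations with attractive nonlinearities, arXiv:2410.03643.
12. Y. Cheng and X. Yang, A fast normal splitting preconditioner for attractive coupled nonlinear Schrödinger equations with fractional Laplacian, arXiv:2310.11740.
13. I. Gohberg and A. Semencul, On the inversion of finite Toeplitz matrices and their continuous analogs, *Mat. Issled.* 7 (1972).
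14. M. Huhtanen and A. Perämäki, Factoring matrices into the product of circulant and diagonal matrices, *J. Fourier Anal. Appl.* 21 (2015).
15. M. Kumar and B. L. Volk, Lower bounds for matrix factorization, arXiv:1904.01182.
16. R. Kyng and P. Zhang, Hardness results for structured linear systems, *Proc. FOCS*, 2017; arXiv:1705.02944.
17. N. Laskin, Fractional Schrödinger equation, *Phys. Rev. E* 66 (2002).
18. S. Massei, M. Mazza and L. Robol, Fast solvers for two-dimensional fractional diffusion equations using rank structured matrices, arXiv:1804.05522.
19. T. Nagell, Généralisation d'un théorème de Tchebycheff, *J. Math. Pures Appl.* (8) 4 (1921).
20. M. K. Ng and J. Pan, Approximate inverse circulant-plus-diagonal preconditioners for Toeplitz-plus-diagonal matrices, *SIAM J. Sci. Comput.* 32 (2010).
21. OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, 2026.
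22. F. Poloni, A note on the O(n)-storage implementation of the GKO algorithm, arXiv:0903.4569.
23. V. Shoup and R. Smolensky, Lower bounds for polynomial evaluation and interpolation problems, *Comput. Complexity* 6 (1996/97).
24. D. Wang, A. Xiao and W. Yang, A linearly implicit conservative difference scheme for the space fractional coupled nonlinear Schrödinger equations, *J. Comput. Phys.* 272 (2014).
25. K. Ye and L.-H. Lim, Every matrix is a product of Toeplitz matrices, *Found. Comput. Math.* 16 (2016); arXiv:1307.5132.
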